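# Sharp Eigenvalue Floors for Adaptive Decentralized Learning Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithms AdaMDOS and AdaMDOF of Huang and Zhao (2024) let each node precondition a tracked gradient with its own adaptive matrix, subject only to an eigenvalue floor $A^i_t\succeq\rho I$. We determine how large this floor must be. Let $\gamma$ be the learning rate, $L$ the smoothness constant and $p$ the spectral gap.

For nonconvex losses the critical floor is exactly $\gamma L/(2p)$. Above it, a suitable damping gives the optimal rates for all bounded choices of the matrices. Below it, the algorithms can diverge for every damping, on every vertex-transitive network with $p<1$.

For convex losses, where nonadaptive tracking allows network-independent steps, we find a square-root transition. If the eigenvalues stay in $[\rho,\kappa\rho]$, the critical floor of the undamped method has order $\gamma L(1+(1-1/\kappa)^2/p)$, and we obtain its sharp constant as $\kappa\to1$. Network-independent steps therefore survive only when $\kappa-1=O(\sqrt p)$, even if all nodes share one matrix.

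Finally, any positive floor suffices when the nodes accumulate their tracked gradients in the manner of AdaGrad.

## 1. Introduction

Consider $m$ nodes that communicate over a connected graph and minimize $F=\frac1m\sum_{i=1}^m f^i$ on $\mathbb R^d$. The local losses are either **stochastic**,

$$f^i(x)=\mathbb E\,f^i(x;\xi^i),\tag{1}$$

or **finite sums**,

$$f^i(x)=\frac1n\sum_{k=1}^n f^i_k(x).\tag{2}$$

Huang and Zhao (2024) solve these problems by tracking a variance-reduced gradient and multiplying it, at each node, by $\gamma\eta(A^i_t)^{-1}$, where $\eta$ is a damping parameter. Their framework leaves the matrices free. These may differ across nodes, change at every iteration and depend on the current sample, provided that $A^i_t\succeq\rho I$.

The floor $\rho$ caps the effective step at $\gamma\eta/\rho$, so it decides how much adaptation is possible. Their analysis requires this cap to be $O(p^2/L)$. Nonadaptive gradient tracking allows steps of order $p/L$ on nonconvex problems and $1/L$ on convex ones (Table 1). This suggests the following question.

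> *How large a floor do adaptive matrices need, and can it be lowered by keeping them nearly constant or by sharing them?*

**Table 1.** Admissible effective steps, with $\nu=1-p$. Our rows take $\eta=1$. The nonadaptive rows refer to closely related tracking recursions.

| Losses | Matrices | Reference | Step |
|---|---|---|---|
| Nonconvex | one constant scalar | Koloskova et al. (2021); Alghunaim and Yuan (2022) | order $p/L$ |
| Nonconvex | arbitrary | Huang and Zhao (2024) | order $p^2/L$ |
| Nonconvex | arbitrary | Theorems 5.3, 5.4 | safe below $\frac pL$, unsafe above $\frac{2p}{(1+\nu)L}$ |
| Strongly convex | one constant scalar | Alghunaim et al. (2021); Xu et al. (2021) | order $1/L$ |
| Convex | spectrum in $[\rho,\kappa\rho]$ | Theorem 5.6 | $\Theta\big(\frac1L\min\{1,\frac{p}{(1-1/\kappa)^2}\}\big)$ |
| Nonconvex | local AdaGrad | Theorem 5.8 | any initial step |

Our contributions are as follows.

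1. We prove a descent inequality for gradient tracking that holds for arbitrary local steps. It gives the exact nonconvex floor, together with linear speedup for Problems (1) and (2).
2. We determine the convex floor up to absolute constants for all $\kappa$ and $p$. It is asymptotic to $\gamma L(\kappa-1)^2/(8p)$ when $\sqrt p\ll\kappa-1\ll1$.
3. We show that uncoordinated AdaGrad matrices built from the tracked gradient need no condition relating $\rho$ to $\gamma$, $L$ or $p$.

## 2. Related Works

### 2.1 Decentralized Optimization

Gradient tracking goes back to Xu et al. (2015) and Di Lorenzo and Scutari (2016). Xu et al. (2015) and Nedić et al. (2017) give sufficient conditions for uncoordinated constant scalar steps. Tian et al. (2026) compute worst-case linear rates for a common constant step on strongly convex losses. Karakai et al. (2025) certify heterogeneous constant parameters by dissipativity. We know of no matching necessary and sufficient conditions for time-varying matrix steps.

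Variance reduction was combined with tracking by Xin et al. (2021, 2022), among others. Methods with several gossip rounds per iteration (Luo et al., 2022) communicate less than ours, but must know the spectral gap.

Our convex proof uses the Popov and Zames–Falb (1968) inequalities and the homotopy argument of Megretski and Rantzer (1997). Lessard et al. (2016) brought such tools to optimization. Losses of opposite curvature appear in the divergence examples of Hong et al. (2020).

### 2.2 Adaptive Gradient Methods

Chen et al. (2023) showed that unequal learning rates can break decentralized Adam, and repaired this by gossiping the adaptive state. Kuruzov et al. (2024) coordinate line searches across nodes on strongly convex problems. AdGT (Ghaderyan and Werner, 2025) uses local steps, but its proof needs a global safety factor that depends on the losses and the network. D-NASA (Li et al., 2024) removes such knowledge by normalization and uses $O(m^{-1}\epsilon^{-4})$ samples per node.

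Our AdaGrad argument adds the new descent inequality to the standard logarithmic bound on squared steps (Duchi et al., 2011; Ward et al., 2020). Kavis et al. (2022) used that bound for centralized finite sums.

## 3. Preliminaries

### 3.1 Notations

For a stacked vector $y=(y^1,\dots,y^m)$, we use the norm $\|y\|^2=\frac1m\sum_i\|y^i\|^2$ and its inner product. We write $\bar y$ for the mean and $y^\perp=(y^i-\bar y)_i$. Let $f(x)=\frac1m\sum_i f^i(x^i)$ and $\nabla f(x)=(\nabla f^i(x^i))_i$.

For a sequence, $\|y\|_T^2=\sum_{t=0}^{T-1}\|y_t\|^2$ and $\dot y_t=y_{t+1}-y_t$. We measure stationarity and consensus together by

$$\mathcal G_t=\|\nabla F(\bar x_t)\|+L\|x_t^\perp\|.$$

All nodes start at the same point $x_0$, and $\zeta=\|\nabla f(x_0)^\perp\|$.

### 3.2 Assumptions

**Assumption 3.1 (Smoothness).** For all $i,x,y$, we have $\mathbb E\|\nabla f^i(x;\xi)-\nabla f^i(y;\xi)\|^2\le L^2\|x-y\|^2$. In (2), $\xi$ is a uniform index.

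**Assumption 3.2 (Sampling).** Samples are independent across nodes and iterations. In (1), stochastic gradients are unbiased with variance at most $\sigma^2$. Otherwise we set $\sigma=0$ in all bounds.

**Assumption 3.3 (Lower bound).** $\Delta=F(x_0)-\inf F<\infty$.

**Assumption 3.4 (Network).** The mixing matrix $W$ is symmetric, doubly stochastic and positive semidefinite, with second largest eigenvalue $\nu<1$. We put $p=1-\nu$.

**Assumption 3.5 (Floor).** Each $A^i_t$ is symmetric, depends only on samples drawn up to iteration $t$, and satisfies $A^i_t\succeq\rho I$.

Assumptions 3.1–3.4 hold throughout. Positive semidefiniteness is an addition to the assumptions of Huang and Zhao. It can be enforced locally by using $(I+W)/2$.

We call $W$ **balanced** if $\nu>0$ and there are real unit vectors $\phi_1,\dots,\phi_m$ with $\sum_jW_{ij}\phi_j=\nu\phi_i$. This holds whenever $\nu>0$ and $W$ is invariant under a transitive permutation group: take the normalized rows of the projector onto the $\nu$-eigenspace. Rings, tori and hypercubes with uniform weights are examples. Two nodes already realize every $\nu\in(0,1)$.

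## 4. Adaptive Decentralized Algorithms

### 4.1 The Common Recursion

AdaMDOS and AdaMDOF are instances of the following scheme.

**Algorithm 1.** Fix $\gamma>0$ and $\eta\in(0,1]$, and set $w_{-1}=u_{-1}=0$. For $t=0,1,\dots$, each node $i$ does the following.

1. Compute an estimate $u^i_t$ of $\nabla f^i(x^i_t)$.
2. Set $w^i_t=\sum_jW_{ij}(w^j_{t-1}+u^j_t-u^j_{t-1})$.
3. Choose $A^i_t$ and set $s^i_t=\gamma\eta(A^i_t)^{-1}w^i_t$.
4. Set $x^i_{t+1}=(1-\eta)x^i_t+\eta\sum_jW_{ij}x^j_t-s^i_t$.

### 4.2 Gradient Estimators

Each estimator comes with a scale $N\ge1$. We omit the node index.

**(E) Exact gradients.** Here $u_t=\nabla f(x_t)$ and $N=1$.

**(S) STORM** (Cutkosky and Orabona, 2019), as in AdaMDOS. For a horizon $T\ge m^2$, let $N=(T/m^2)^{1/3}$ and $\beta=1/(mN^2)$. Average $\lceil N\rceil$ samples to obtain $u_0$, and then set

$$u_t=\nabla f(x_t;\xi_t)+(1-\beta)\big(u_{t-1}-\nabla f(x_{t-1};\xi_t)\big).$$

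**(Z) ZeroSARAH** (Li et al., 2021), as in AdaMDOF. For $n\ge m$, choose a batch size $1\le b\le\sqrt{n/m}$, and let $N=\sqrt{n/m}/b$ and $\beta=b/n$. One pass over the data sets $\tau_k=\nabla f_k(x_0)$ and $u_0=\nabla f(x_0)$. With a uniform $b$-subset $I_t$, set

$$u_t=(1-\beta)u_{t-1}+\frac1b\sum_{k\in I_t}\big[\nabla f_k(x_t)-(1-\beta)\nabla f_k(x_{t-1})-\beta\tau_k\big]+\frac\beta n\sum_{k=1}^n\tau_k.$$

Then replace $\tau_k$ by $\nabla f_k(x_t)$ for $k\in I_t$.

The two initializations differ from those of Huang and Zhao, and we do not use their theorems.

### 4.3 Accumulating Matrices

Let each node choose $\Pi^i(w)$ to be $\|w\|^2I$, $\operatorname{diag}(w^2)$ or $ww^\top$. For any $\rho_0>0$, define

$$A^i_t=\Big(N^2\rho_0^2I+N\sum_{j=0}^t\Pi^i(w^i_j)\Big)^{1/2}.\tag{3}$$

These matrices are built from the tracked gradient, rather than the local one, and are never communicated.

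## 5. Convergence Analysis

All proofs are in the Appendix. The first lemma says that the network behaves like a single function with smoothness constant $2K$, whatever steps its nodes take.

**Lemma 5.1.** Let lines 2 and 4 of Algorithm 1 be run with arbitrary $u_t$ and $s_t$. Put $e_t=u_t-\nabla f(x_t)$, $e_{-1}=0$, and

$$r_t=W^{t+1}\nabla f(x_0)^\perp+\sum_{j=0}^tW^{t-j+1}(e_j-e_{j-1}),\qquad K=\frac{L(1+\eta)}{2\eta p}.$$

Then, for every $T$,

$$\sum_{t<T}\langle w_t-r_t,s_t\rangle\le\Delta+K\|s\|_T^2.\tag{4}$$

Moreover,

$$\mathcal G_t\le\|\bar w_t\|+\|r_t\|+2L\|x_t^\perp\|,\qquad L\|x^\perp\|_T\le2K\|s\|_T,\qquad\|\dot x\|_T\le2\|s\|_T.\tag{5}$$

**Lemma 5.2.** Let $\theta=\max\{1,1/(Np)\}$. Under Assumption 3.5, each estimator satisfies

$$\sqrt{\mathbb E\|r\|_T^2}\le B+\Lambda\sqrt{\mathbb E\|s\|_T^2},\qquad B=3\sigma\sqrt{N\theta}+\frac{\zeta}{\sqrt p}.$$

Here $\Lambda=0$ for (E), and $\Lambda=11LN\sqrt\theta$ for (S) and (Z).

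We call a floor **safe** for a class of losses and matrices if $\sum_t\mathcal G_t^2<\infty$ under (E) for every dimension, instance, starting point and bounded sequence of matrices in the class.

### 5.1 The Floor for Nonconvex Losses

**Theorem 5.3.** Let Assumption 3.5 hold. Put $\alpha=\gamma\eta/\rho$ and $\bar\kappa=\frac1{Tm\rho}\sum_{t<T}\sum_i\mathbb E\|A^i_t\|$. If $c=1-\alpha(K+\Lambda)>0$, then

$$\frac1T\sum_{t<T}\mathbb E\,\mathcal G_t\le\frac6c\sqrt{\frac{\bar\kappa}T\Big(\frac{2\Delta}\alpha+B^2\Big)}.$$

Furthermore, every $\rho>\gamma L(1+\eta)/(2p)$ is safe.

**Theorem 5.4.** Let $W$ be balanced and $\rho<\gamma L(1+\eta\nu)/(2p)$. There are $L$-smooth quadratics $f^i$ with strongly convex mean, and constant matrices $A^i\succeq\rho I$, for which $\mathbb E\|\nabla F(\bar x_t)\|$ grows exponentially. This holds for all three estimators, with any $\beta$ and any batch sizes. If $\eta=1$ and $\rho<\gamma L\sqrt\nu/p$, one can take $A^i=\rho I$.

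**Remark 5.5.** Suppose $c_0=1-\gamma L/(2p\rho)>0$. Since $p\sqrt\theta\le1$, we have $\alpha(K+\Lambda)\le1-c_0+23\eta N$. The choice $\eta=c_0/(46N)$ then gives the rate $O(\sqrt{\bar\kappa N/T})$. If instead $c_0\le0$, Theorem 5.4 applies for every $\eta$. So on a balanced network, **some damping makes the algorithms converge for all bounded admissible matrices if and only if $\rho>\gamma L/(2p)$.**

For $\eta=1$, the floor for arbitrary matrices is within a factor $\sqrt\nu$ of the floor for one constant scalar. On poorly connected networks, adaptivity therefore costs almost no stability in the nonconvex case.

For complexity, take $\eta=1$ and $\alpha=1/(24LN\theta)$. Once $Np\ge1$, the bound is $O\big(\sqrt{\bar\kappa(L\Delta+\sigma^2+\zeta^2)N/T}\big)$, with no dependence on the network. Each node then needs $O(m^{-1}\epsilon^{-3})$ samples with (S), and $n+O(\sqrt{n/m}\,\epsilon^{-2})$ with (Z). The totals have the same dependence on $\epsilon$ and $mn$ as the centralized lower bounds (Arjevani et al., 2023; Fang et al., 2018).

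### 5.2 The Floor for Convex Losses

**Theorem 5.6.** Let $\eta=1$. Consider convex $f^i$ and matrices with $\rho I\preceq A^i_t\preceq\kappa\rho I$.

(a) If $1\le\kappa<3$, the floor is safe whenever

$$\rho>\gamma L\Big(11+\frac{(\kappa-1)^2}{2(3-\kappa)^2\,p}\Big).$$

(b) If $W$ is balanced, $\kappa>1$ and

$$\rho\le\gamma L\,\frac{\nu(\kappa-1)^2}{8\kappa^2\,p},$$

then $\nabla F(\bar x_t)$ is unbounded under (E) for some convex quadratics and some matrices $A^1_t=\dots=A^m_t$ in this range.

**Remark 5.7.** Let $\rho^*$ be the least number above which all floors are safe on a balanced network. Identical quadratic losses show that $\rho^*\ge\gamma L/2$. Using (a) for $\kappa\le2$, Theorem 5.3 for $\kappa\ge2$, and (b), we obtain

$$\rho^*=\Theta\Big(\gamma L\Big[1+\frac{(1-1/\kappa)^2}{p}\Big]\Big)$$

with absolute constants. When $\kappa\to1$ and $(\kappa-1)^2/p\to\infty$, the bounds (a) and (b) meet:

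$$\rho^*=(1+o(1))\,\frac{\gamma L(\kappa-1)^2}{8p}.$$

Any fixed relative fluctuation of the matrices thus removes the step-size advantage of convexity, up to a constant factor. By (b), this happens even if the nodes synchronize their matrices perfectly.

### 5.3 Accumulation Removes the Condition on the Floor

**Theorem 5.8.** Run Algorithm 1 with $\eta=1$, the matrices (3), and any $\gamma,\rho_0>0$. Let $k=1$ if all nodes use $\|w\|^2I$, and $k=d$ otherwise. Put

$$C_0=\rho_0+\frac\Delta\gamma+k\gamma L\theta+B\sqrt{\frac kN}.$$

Then, with an absolute implied constant,

$$\frac1T\sum_{t<T}\mathbb E\,\mathcal G_t=O\Big(C_0\log\frac{2C_0}{\rho_0}\,\sqrt{\frac NT}\Big).$$

**Remark 5.9.** Since $B/\sqrt N\le(3\sigma+\zeta)\sqrt\theta$, the constant $C_0$ is bounded independently of the network and of $T$ once $Np\ge1$. The sample complexities of Remark 5.5 therefore hold without knowing $L,\sigma,\Delta$ or $p$, without bounded gradients, and without a $\log T$ factor. With (E), the rate $O(T^{-1/2})$ needs no knowledge of $m$ or $T$ either.

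## 6. Conclusion

We found the eigenvalue floor that adaptive gradient tracking requires: exactly for nonconvex losses, and with its sharp dependence on the eigenvalue range for convex ones. Accumulating the tracked gradient removes the requirement.

The lower bounds concern balanced networks and worst-case matrices, so they do not show that Adam itself fails at these thresholds. The convex theorem covers exact gradients and $\eta=1$, and the damped stochastic case remains open. The results are theoretical, and we report no experiments.

## A. Appendix

Write $\hat y(z)=\sum_ty_tz^{-t}$, and let an unsubscripted norm of a sequence be its $\ell_2(\mathbb Z)$ norm. The symbol $\int$ denotes the mean over $|z|=1$, summed over the eigenspaces of $W$, whose eigenvalue is called $\lambda$. The symbol $\int'$ omits $\lambda=1$.

For $\lambda\in[0,1]$, put

$$a=|z-1|^2,\qquad a_\lambda=|z-\lambda|^2=(1-\lambda)^2+\lambda a.$$

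Since $a\le4$,

$$a\le\frac{4a_\lambda}{(1+\lambda)^2}\le4a_\lambda.\tag{6}$$

Line 2 of Algorithm 1 reads $w=\mathcal Mu$, where the causal filter $\mathcal M$ has symbol $\lambda(z-1)/(z-\lambda)$. In particular, $\bar w_t=\bar u_t$.

### A.1 Proof of Lemma 5.1

Set $s_t=0$ outside $0\le t<T$, which changes none of the quantities to be bounded. Define

$$X^2=\|\mathcal M^*s\|^2=\|\bar s\|^2+\int'\frac{\lambda^2a}{a_\lambda}\|\hat s\|^2,\qquad Y^2=\int'\frac{(1-\lambda)^2}{a_\lambda}\|\hat s\|^2.$$

Then $\|\bar s\|\le X$. Since $\lambda^2a+(1-\lambda)^2\le a_\lambda$, also

$$X^2+Y^2\le\|s\|^2.\tag{7}$$

Let $\lambda'=1-\eta(1-\lambda)\ge\lambda$. The map $s\mapsto\dot x$ has symbol $-(z-1)/(z-\lambda')$, so (6) gives $\|\dot x\|\le2\|s\|$. For $\lambda<1$, the map $s\mapsto x^\perp$ has symbol $-1/(z-\lambda')$. The ratio $(1-\lambda)^2/a_\lambda$ is nonincreasing in $\lambda$, and $1-\lambda'\ge\eta p$. Hence

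$$\|x^\perp\|\le\frac{Y}{\eta p}.\tag{8}$$

This gives the second bound in (5). The first follows from $\bar w_t=\overline{\nabla f(x_t)}+\bar r_t$ and smoothness.

For $0\le t<T$, let $c^i_t=\nabla f^i(\bar x_t)$ and $o_t=\nabla f(x_t)-c_t$. For $1\le t<T$, let $h_t=c_t-c_{t-1}$. Extend $o$ and $h$ by zero. Since $\bar x_{t+1}=\bar x_t-\bar s_t$, smoothness and (8) give

$$\|h\|\le LX,\qquad\|o\|\le\frac{LY}{\eta p}.$$

Applying $\mathcal M$ to $u=c+o+e$ yields, for $t<T$,

$$w_t-r_t=\mathbf 1\nabla F(\bar x_t)+\sum_{j=1}^tW^{t-j+1}h_j^\perp+(\mathcal Mo)_t.$$

Pair each of the three terms with $s$.

- The first contributes at most $\Delta+\frac L2X^2$, by the descent lemma for $F$.
- The second is a filter of $h^\perp$ with symbol $\lambda z/(z-\lambda)$. Its adjoint sends $s$ to a sequence of norm at most $\nu Y/p$. It contributes at most $L\nu XY/p$.
- The third contributes at most $\|o\|X\le LXY/(\eta p)$.

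By (7), the sum is at most $\Delta+\frac L2\big(1+\frac\nu p+\frac1{\eta p}\big)\|s\|^2=\Delta+K\|s\|^2$. ∎

### A.2 Proof of Lemma 5.2

The first term of $r$ has norm at most $\zeta/\sqrt p$. This settles (E), and it remains to bound $\mathcal Me$.

Write $D^2=\mathbb E\|s\|_T^2$. It is finite by induction, since $\|s_t\|\le\gamma\eta\|w_t\|/\rho$.

For both (S) and (Z), we have $e_t=(1-\beta)e_{t-1}+\varepsilon_t$. Given the past, the $\varepsilon^i_t$ are centered and independent across nodes. Thus $\mathbb E\|\bar\varepsilon_t\|^2=\frac1m\mathbb E\|\varepsilon_t\|^2$.

Consider the filter $\varepsilon\mapsto\mathcal Me$. For $\lambda=1$, its impulse response has squared norm at most $1/\beta$. For $\lambda<1$, the squared norm is the mean over the circle of $\lambda^2a/(a_\lambda a_{1-\beta})$. By (6), this is at most $4\lambda^2/(1-\lambda^2)\le2/p$. Orthogonality of martingale differences gives

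$$\mathbb E\|\mathcal Me\|_T^2\le\Big(\frac1{m\beta}+\frac2p\Big)\mathbb E\|\varepsilon\|_T^2.\tag{9}$$

We will also use $N^2+2/p\le3N^2\theta$.

**Estimator (S).** We have $\mathbb E\|\varepsilon_0\|^2\le\sigma^2/N$. For $t\ge1$,

$$\mathbb E\|\varepsilon_t\|^2\le2\beta^2\sigma^2+2L^2\,\mathbb E\|\dot x_{t-1}\|^2.$$

Since $\beta^2T=1/N$ and $1/(m\beta)=N^2$, the bounds (5) and (9) give

$$\mathbb E\|\mathcal Me\|_T^2\le9N\theta\sigma^2+24N^2\theta L^2D^2.$$

**Estimator (Z).** Let $Z_t$ be the expected average, over $i$ and $k$, of $\|\nabla f^i_k(x^i_t)-\tau^i_k\|^2$ after the table update at iteration $t$. Then $\varepsilon_0=0$ and $Z_0=0$. The variance bound for a uniform minibatch gives

$$\mathbb E\|\varepsilon_t\|^2\le\frac2b\big(L^2\,\mathbb E\|\dot x_{t-1}\|^2+\beta^2Z_{t-1}\big).$$

Each table entry is refreshed with probability $\beta$. Young's inequality with parameter $\beta/2$ gives

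$$Z_t\le\Big(1-\frac\beta2\Big)Z_{t-1}+\frac{2L^2}\beta\,\mathbb E\|\dot x_{t-1}\|^2.$$

Summing, $\beta^2\sum_{t<T}Z_t\le4L^2\,\mathbb E\|\dot x\|_T^2$, so $\mathbb E\|\varepsilon\|_T^2\le40L^2D^2/b$. As $1/(m\beta b)=N^2$, (9) yields $\mathbb E\|\mathcal Me\|_T^2\le120N^2\theta L^2D^2$. ∎

### A.3 Proof of Theorem 5.3

Let $J=\mathbb E\sum_{t<T}\langle w_t,s_t\rangle$ and $D^2=\mathbb E\|s\|_T^2$. The floor gives $D^2\le\alpha J$. By (4), Lemma 5.2 and Cauchy–Schwarz,

$$J\le\Delta+(K+\Lambda)D^2+BD.\tag{10}$$

Hence $cJ\le\Delta+B\sqrt{\alpha J}$, and so $J/\alpha\le(2\Delta/\alpha+B^2)/c^2$.

Next, $\|w^i_t\|^2\le\frac{\|A^i_t\|}{\rho\alpha}\langle w^i_t,s^i_t\rangle$. Cauchy–Schwarz gives

$$\sum_{t<T}\mathbb E\|\bar w_t\|\le\sqrt{T\bar\kappa J/\alpha}.$$

By (5), the remaining part of $\sum_{t<T}\mathbb E\,\mathcal G_t$ is at most

$$\sqrt T\,\big(B+(\Lambda+4K)D\big)\le\sqrt T\,\big(B+4\sqrt{J/\alpha}\big).$$

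Adding these bounds and using $\bar\kappa\ge1$ proves the rate.

Under (E), the condition $c>0$ is exactly $\rho>\gamma L(1+\eta)/(2p)$. In that case $J$ is bounded in $T$. If the matrices are bounded, then $w,s\in\ell_2$, and (5) gives $\mathcal G\in\ell_2$. ∎

### A.4 Proof of Theorem 5.4

Add one dimension, with a unit vector $\phi_0$ orthogonal to all the $\phi_i$. Note that $\sum_{i\ge1}\phi_i=0$, because $\nu<1$. The matrix $R_i=\phi_0\phi_i^\top+\phi_i\phi_0^\top$ has norm one and swaps $\phi_0$ with $\phi_i$. Define

$$f^i(x)=\tfrac12x^\top(\mu I+\ell R_i)x,\qquad\gamma\eta(A^i)^{-1}=\alpha_0I-\alpha_1R_i.$$

Here $0\le\alpha_1<\alpha_0$, $\alpha_0+\alpha_1=\gamma\eta/\rho$, and $\mu+\ell\le L$. Then $A^i\succeq\rho I$ and $F=\frac\mu2\|x\|^2$. By the hypothesis on $\rho$, we can fix $\ell<L$ and $\alpha_1$ with

$$\ell\alpha_1(1+\eta\nu)>\eta p.$$

Let every sample loss equal $f^i$. The recursion is linear and $\mathbb Ee_t=0$, so the mean trajectory is the exact one. By Jensen's inequality it suffices to treat (E).

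Start at $x_0=-\phi_0$. The iterates have the form $x^i_t=X_t\phi_0+Y_t\phi_i$ and $w^i_t=U_t\phi_0-V_t\phi_i$, where $U_t=\mu X_t+\ell Y_t$ and

$$\dot X_t=-\alpha_0U_t-\alpha_1V_t,\qquad\dot Y_t=-\eta pY_t+\alpha_1U_t+\alpha_0V_t,$$

$$V_{t+1}=\nu(V_t-\ell\dot X_t-\mu\dot Y_t),\qquad(X_0,Y_0,V_0)=(-1,0,\nu\ell).$$

At $\mu=0$, the pair $(U,V)$ starts from $(0,\nu\ell)$ and evolves by the entrywise positive matrix

$$P=\begin{pmatrix}1-\eta p+\ell\alpha_1&\ell\alpha_0\\ \nu\ell\alpha_0&\nu(1+\ell\alpha_1)\end{pmatrix}.$$

We have

$$\det(I-P)=\eta p^2-\ell\alpha_1p(1+\eta\nu)-\nu\ell^2(\alpha_0^2-\alpha_1^2)<0.$$

Thus the Perron root $\varrho$ of $P$ exceeds one, and $X_t/\varrho^t$ has a negative limit.

In the system for $(X,Y,V)$, the eigenvalue $\varrho$ is simple and strictly dominant. This eigenvalue and its spectral projector depend continuously on $\mu$. So for small $\mu>0$, the norm $\|\nabla F(\bar x_t)\|=\mu|X_t|$ still grows exponentially.

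For the last assertion, take $\eta=1$ and $\alpha_1=0$. The determinant is then $p^2-\nu\ell^2\gamma^2/\rho^2$, which is negative for $\ell$ close to $L$. ∎

### A.5 Proof of Theorem 5.6(a)

Rescale the losses and $\gamma$ so that $L=1$. Put

$$\delta=\frac{\kappa-1}{\kappa+1},\qquad\alpha=\frac\gamma{\rho(1+\delta)}.\tag{11}$$

The eigenvalues of $\gamma(A^i_t)^{-1}$ lie in $[\alpha(1-\delta),\alpha(1+\delta)]$. Hence $s_t=\alpha(w_t+v_t)$ with $\|v_t\|\le\delta\|w_t\|$.

For $\alpha<1/11$, define

$$\omega=\frac1\alpha-11,\qquad\Gamma(\alpha)=2+\frac1{\sqrt{2p\omega}}.$$

Since $\delta/(1-2\delta)=(\kappa-1)/(3-\kappa)$, the hypothesis implies $\alpha<1/11$ and $\delta\Gamma(\alpha)<1$.

**Lemma A.1.** Let the $f^i$ be convex and $0<\alpha<1/11$. Every trajectory with $s_t=\alpha(w_t+v_t)$ and $w,v\in\ell_2$ satisfies

$$\|w\|\le\Gamma(\alpha)\|v\|+C\big(1+\sqrt{\|v\|}\big),$$

where $C$ depends only on the losses, $W$, $x_0$ and $\alpha$.

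*Proof.* Let $g_t=\nabla f(x_t)$. For $t<0$, set $x_t=x_0$, $g_t=g_0$ and $w_t=v_t=s_t=0$. As in A.1, the sequences $x^\perp$ and $\dot x$ lie in $\ell_2$, and hence so does $\dot g$.

Let $h$ equal $\dot g$, except that $h_{-1}=g_0$. Define $y_{t+1}=w_t+h_t$. Then $y\in\ell_2$, $w_t=Wy_t$, and

$$\hat h=(z-\lambda)\hat y,\qquad\hat{\dot x}=-\frac{z-1}{z-\lambda}\hat s,\qquad\hat s=\alpha(\lambda\hat y+\hat v).$$

Put $\Omega=(\bar z-\lambda)/(z-\lambda)$. This has modulus one, and it equals $-\bar z$ when $\lambda=1$.

*Step 1: an inequality from function values.* Convexity gives $\sum_{t<T}\langle g_{t+1},\dot x_t\rangle\ge f(x_T)-F(x_0)$. Smoothness gives

$$f(x_T)-\langle g_T,x_T^\perp\rangle\ge F(\bar x_T)-\tfrac12\|x^\perp_T\|^2.$$

Summing by parts in the disagreement component, we get

$$-\sum_{t<T}\langle\bar g_{t+1},\bar s_t\rangle-\sum_{t<T}\langle\dot g_t,x_t^\perp\rangle\ge-\Delta-\tfrac12\|x_T^\perp\|^2.$$

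Let $T\to\infty$. We have $\bar g_t=\bar y_t$ for $t\ge0$, $x^\perp_{-1}=0$, and $\hat x^\perp=-\hat s/(z-\lambda)$ for $\lambda<1$. Parseval's identity therefore gives

$$\int\operatorname{Re}\big(\Omega\,\hat y^*\hat s\big)\ge-\Delta.\tag{12}$$

*Step 2: an inequality from all time lags.* For each $j\ge1$, cocoercivity gives

$$\langle g_{t+j}-g_t,\,x_{t+j}-x_t\rangle\ge\|g_{t+j}-g_t\|^2.$$

Summing over $t\in\mathbb Z$ shows that

$$\int\mu\operatorname{Re}\big(\hat{\dot g}^*(\hat{\dot x}-\hat{\dot g})\big)\ge0\tag{13}$$

for the weight $\mu=|z^j-1|^2/a$. For $0<\varrho<1$ and $a_0>0$, we have the identities

$$\sum_{j\ge1}\varrho^j\frac{|z^j-1|^2}a=\frac{1+\varrho}{1-\varrho}\cdot\frac1{a+(1-\varrho)^2/\varrho},\qquad\frac1{\sqrt{a+a_0}}=\frac2\pi\int_0^\infty\frac{d\xi}{a+a_0+\xi^2}.$$

As $(1-\varrho)^2/\varrho$ takes every positive value, (13) also holds for the bounded weight

$$\mu=\frac Q{\sqrt{a+a_0}},\qquad Q^2=1+\frac1{2p\omega},\qquad a_0=\frac{\omega^2p^4}4.$$

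Replacing $\dot g$ by $h$ changes the left side of (13) by at most $C(1+\|y\|+\|v\|)$.

Now add (12) and (13) and divide by $\alpha$. With

$$\Phi=\Omega\,\big(1-\mu(z-1)\big),\qquad E=\frac{\mu a_\lambda}\alpha-\lambda\operatorname{Re}\Phi,$$

and $|\Phi|\le1+Q\le\Gamma$, we obtain

$$\int E\|\hat y\|^2\le\Gamma\|y\|\|v\|+C(1+\|y\|+\|v\|).\tag{14}$$

*Step 3: $E\ge1$.* For $\lambda=1$,

$$E=1+a\Big[\mu\Big(\frac1\alpha-\frac12\Big)-\frac12\Big].$$

This is at least one, because $\mu\ge2/(4+\omega)$.

For $\lambda<1$, put $q=1-\lambda\ge p$. Expanding $(\bar z-1+q)^2(z-1)$ and using $\operatorname{Re}(z-1)=-a/2$ gives

$$\operatorname{Re}\big(\Omega(z-1)\big)=\frac{a\,(2q-q^2/2-a/2)}{a_\lambda}.$$

We use three elementary bounds.

- By (6), $\lambda a^2/(2a_\lambda)\le8\lambda a_\lambda/(1+\lambda)^4\le a_\lambda$.
- We have $\lambda(2-q/2)\ge2-5q/2$.
- By (6) and $q^2\le a_\lambda$, we have $aq^2\le4a_\lambda^2$.

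Together with $\operatorname{Re}\Omega\le1$, these give

$$E\ge-1+\mu H,\qquad H=\omega a_\lambda+\frac{2aq}{a_\lambda}.$$

Now $H^2\ge8\omega pa$ by the AM–GM inequality, and $H^2\ge\omega^2p^4=4a_0$. Hence $Q^2H^2\ge4(a+a_0)$, so $\mu H\ge2$ and $E\ge1$.

Solving the quadratic inequality (14) for $\|y\|$, and using $\|w\|\le\|y\|$, proves the lemma. ∎

It remains to remove the assumption $w\in\ell_2$. Call $\alpha$ *good* if $w\in\ell_2$ on every trajectory with $s_t=\alpha w_t$ for all large $t$, whatever the earlier steps. Every $\alpha<p=1/K$ is good. Indeed, (4) then gives $(1/\alpha-K)\|s\|_T^2\le C'(1+\|s\|_T)$ with $C'$ independent of $T$.

Suppose that $\alpha<1/11$ is good. Consider a trajectory with $s_t=\alpha(w_t+v_t)$ and $\|v_t\|\le\delta'\|w_t\|$ for all large $t$, where $\delta'\Gamma(\alpha)<1$. Replace $v_t$ by zero for $t\ge T$. The new trajectory agrees with the old one before time $T$ and satisfies the hypothesis of Lemma A.1. Therefore

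$$\|w\|_T\le\Gamma(\alpha)\|v\|_T+C\big(1+\sqrt{\|v\|_T}\big),\qquad\|v\|_T\le\delta'\|w\|_T+C',$$

with constants independent of $T$. It follows that $w\in\ell_2$.

In particular, $(1+\delta')\alpha$ is good. Since $\Gamma$ is finite and increasing on $(0,1/11)$, finitely many such enlargements reach any point of this interval. So the value of $\alpha$ in (11) is good.

Applying the same argument with $\delta'=\delta$ gives $w,s\in\ell_2$. By (5), $\mathcal G\in\ell_2$. ∎

### A.6 Proof of Theorem 5.6(b)

Take $\delta$ and $\alpha$ as in (11), and $\phi_0$ as in A.4. Complexify the space and regard it as a real space of twice the dimension. For $\chi\in(0,1)$ and $0<\ell\le L$, to be chosen below, let

$$f^i(x)=\frac\ell2\Big|\big(\sqrt\chi\,\phi_0+\sqrt{1-\chi}\,\phi_i\big)^\top x\Big|^2.$$

These losses are convex and $L$-smooth. Start at $x_0=\phi_0$. The iterates will have the form $x^i_t=X_t\phi_0+Y_t\phi_i$ and $w^i_t=U_t\phi_0+V_t\phi_i$, with complex coefficients.

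Set $\gamma A_t^{-1}=\alpha(I+\delta\Theta_t)$ at every node. On the $\phi_0$ coordinate, $\Theta_t$ is a reflection of the plane that maps $U_t$ to $-\mathrm iU_t$. On every other coordinate, it is a reflection that maps $V_t$ to $\mathrm iV_t$. Then $A_t$ is symmetric with eigenvalues $\rho$ and $\kappa\rho$, and

$$s^i_t=\alpha(1-\mathrm i\delta)U_t\phi_0+\alpha(1+\mathrm i\delta)V_t\phi_i.$$

The recursion for the coefficients is linear. With $Z_t=\sqrt\chi X_t+\sqrt{1-\chi}Y_t$, the one-sided transforms satisfy

$$\hat U=\ell\sqrt\chi\,\hat Z,\qquad\hat V=\ell\sqrt{1-\chi}\,\frac{\nu(z-1)}{z-\nu}\hat Z,$$

$$\hat X=\frac{z-\alpha(1-\mathrm i\delta)\hat U}{z-1},\qquad\hat Y=-\frac{\alpha(1+\mathrm i\delta)\hat V}{z-\nu}.$$

Thus $(1+\ell G(z))\hat Z=\sqrt\chi\,z/(z-1)$, where

$$G(z)=\alpha\Big[\frac{\chi(1-\mathrm i\delta)}{z-1}+\frac{(1-\chi)\nu(1+\mathrm i\delta)(z-1)}{(z-\nu)^2}\Big].$$

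Put $\tau=\delta/2$ and $z_0=1+\mathrm ip\tau$. Choose

$$\iota=\frac\nu{(1+\tau^2)^2+\nu\tau^2(1+3\tau^2)}\ge\frac{\nu}{(1+2\tau^2)^2},\qquad\chi=\iota\tau^2(1+3\tau^2).$$

Then $(1-\chi)\nu=\iota(1+\tau^2)^2$, so $\chi\in(0,1)$. Substitution gives

$$G(z_0)=\frac\alpha p\Big[-2\chi+2\iota\tau^4+\mathrm i\Big(\iota\tau(1+3\tau^2)-\frac\chi\tau\Big)\Big]=-\frac{2\alpha\iota\tau^2(1+2\tau^2)}p.$$

Since $2\tau^2\le\delta$ and $\delta/(1+\delta)=(\kappa-1)/(2\kappa)$,

$$-G(z_0)\ge\frac{\gamma\nu\delta^2}{2p\rho(1+\delta)^2}=\frac{\gamma\nu(\kappa-1)^2}{8p\rho\kappa^2}\ge\frac1L.$$

We may therefore take $\ell=-1/G(z_0)\le L$. Then $\hat Z$, and hence $\hat X$, has a pole at $z_0$. Because $|z_0|>1$, the sequence $\nabla F(\bar x_t)=\ell\chi X_t\phi_0$ is unbounded. ∎

### A.7 Proof of Theorem 5.8

Put $R_i=\|w^i\|_T/\sqrt N$. Since $\|A^i_t\|\le N(\rho_0+R_i)$ for $t<T$,

$$\sum_{t<T}\langle w^i_t,s^i_t\rangle\ge\frac{\gamma R_i^2}{\rho_0+R_i}\ge\gamma(R_i-\rho_0).$$

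For the diagonal and full matrices, set $A^i_{-1}=N\rho_0I$. Concavity of $\log\det$ gives

$$\|s^i_t\|^2=\frac{\gamma^2}N\operatorname{tr}\Big[(A^i_t)^{-2}\big((A^i_t)^2-(A^i_{t-1})^2\big)\Big]\le\frac{\gamma^2}N\log\frac{\det(A^i_t)^2}{\det(A^i_{t-1})^2}.$$

For $\Pi^i(w)=\|w\|^2I$, the same computation applies with scalars. In all cases,

$$\|s^i\|_T^2\le\frac{2k\gamma^2}N\log\Big(1+\frac{R_i}{\rho_0}\Big).$$

Let $R=\frac1m\sum_i\mathbb ER_i<\infty$ and $\ell=\log(1+R/\rho_0)$. By Jensen's inequality, $D^2=\mathbb E\|s\|_T^2\le2k\gamma^2\ell/N$.

Inequality (10) holds for any floor, and $K+\Lambda\le12LN\theta$. Therefore

$$R\le\rho_0+\frac\Delta\gamma+24k\gamma L\theta\,\ell+B\sqrt{\frac{2k\ell}N}\le24C_0(1+\ell).$$

Also $\ell\le\log(48C_0/\rho_0)+R/(48C_0)$. Combining the two bounds gives

$$R=O\big(C_0\log(2C_0/\rho_0)\big),\qquad\ell=O\big(\log(2C_0/\rho_0)\big).$$

The triangle inequality gives $\mathbb E\|\bar w\|_T\le\sqrt NR$. By (5) and Lemma 5.2,

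$$\mathbb E\|\mathcal G\|_T\le\sqrt NR+B+15LN\theta D=O\big(\sqrt N\,C_0\log(2C_0/\rho_0)\big).$$

The theorem follows from $\frac1T\sum_{t<T}\mathcal G_t\le\|\mathcal G\|_T/\sqrt T$. ∎
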